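# A sharp threshold for order-robust coarse spaces in overlapping Schwarz preconditioners for planar $2m$th-order elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the coarse space of a two-level additive Schwarz preconditioner for $(-\Delta)^m$ must be for the condition number to stay bounded as $m\to\infty$. The setting is a fixed overlapping decomposition of a Lipschitz polygon, with standard conforming finite elements on meshes that are sufficiently fine for each $m$. The threshold is $\gamma m^2$, where $\gamma$ is an explicit geometric integral. For large $m$, every coarse space of dimension at most $(\gamma-\varepsilon)m^2$ gives a condition number exponentially large in $m$. A suitable one of dimension at most $(\gamma+\varepsilon)m^2$ gives a bound depending only on the multiplicity of the cover. On fine square decompositions with $H/\delta\ge8$, Park's universal coarse space lies below the threshold.

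## 1. Introduction

Elliptic equations of order higher than two describe plates and phase-field crystals, and several families of finite elements now cover all orders $2m$ at once [10, 17]. The resulting matrices are badly conditioned, so preconditioners of the same generality are needed.

Two-level overlapping Schwarz preconditioners were analyzed for $m=1$ in [6] and for $m=2$ in [3, 19]. Park [12] treated every $m$, using a universal coarse space spanned by partition of unity functions times polynomials of degree $m-1$. In the plane it has at most $m(m+1)/2$ functions per coarse vertex, and it gives

$$\kappa(M^{-1}A)\le C_m\big(1+(H/\delta)^{2m-1}\big), \tag{1.1}$$

where $H$ is the subdomain size and $\delta$ the overlap. For $m=1,2$ and standard coarse spaces, Brenner [4] proved that this exponent is sharp when the overlap is small. Better bounds can be obtained with spectral coarse spaces [15], and eigenvectors are known to give optimal coarse spaces [18]. These principles do not say how many vectors are needed, and we know of no estimate that follows the dependence of the constants on $m$.

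In this paper, we find the exact leading-order price of making (1.1) uniform in $m$ in two dimensions. Fix an overlapping decomposition $\{\Omega_k\}$ of a Lipschitz polygon $\Omega$, covering each point at most $N_c$ times. Let $\mathcal B$ be the set of pairs $(z,w)$ that lie in a common disc inside $\Omega$, but in no common disc inside any $\Omega_k$. Set

$$\gamma=\frac1{\pi^2}\iint_{\mathcal B}\frac{dz\,dw}{|z-w|^4}, \tag{1.2}$$

where $dz$ and $dw$ denote area measure. For standard conforming elements, $m$ large, and $h$ small depending on $m$, we prove the following (Theorem 5.5).

- Every coarse space of dimension at most $(\gamma-\varepsilon)m^2$ gives $\kappa\ge e^{cm}$.
- Some coarse space of dimension at most $(\gamma+\varepsilon)m^2$, independent of the discretization, gives $\kappa\le(1+\varepsilon)(N_c+1)$.

For $N$ square subdomains of the unit square with $H\le2^{-5}$ and $H/\delta\ge8$, the constant $\gamma$ is of order $NH/\delta$. No coarse space of the size used in [12] then avoids exponential growth in $m$. An enlargement by a factor of order $H/\delta$ is necessary, and it suffices to reach $\kappa\le6$.

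The main step is a description of $H_0^m(G)$ in phase space as $m\to\infty$, in terms of the discs contained in $G$ (Proposition 4.4). It rests on polyanalytic functions [1]. Their Bergman spaces have been studied on the half-plane [16] and, for fixed order, with large weights [8]. Large-order asymptotics for one-dimensional Dirichlet problems appear in [2]. We borrow wave packets [5], the trace method for counting eigenvalues of localization operators [7], Ehrenpreis-type cutoffs [9, Section 1.4], and a shifting argument in the spirit of [13].

Sections 2 and 3 fix the setting. Section 4 develops the phase-space description, and Section 5 proves the threshold. Section 6 treats square subdomains, and Section 7 concludes.

## 2. $2m$th-order elliptic problems

We identify $\mathbb R^2$ with $\mathbb C$, write $x\cdot y=\operatorname{Re}(x\bar y)$, and denote the open disc with center $x$ and radius $r$ by $D(x,r)$. Let $\Omega$ be a bounded Lipschitz polygon. The model problem is to find $u\in H_0^m(\Omega)$ with

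$$a(u,v):=\int_\Omega\nabla^mu:\nabla^mv\,dx=\int_\Omega fv\,dx\qquad\forall v\in H_0^m(\Omega).$$

Functions are extended by zero. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb C)$, and $|u|_j=\|\nabla^ju\|$. Our results are invariant under similarities, so we assume $0\in\Omega$ and $\operatorname{diam}\Omega\le1$ in Sections 4 and 5.

### 2.1. Domain decomposition

Let $\Omega_1,\dots,\Omega_N\subset\Omega$ be open polygons, independent of $m$ and $h$.

**Assumption 2.1.** The subdomains satisfy the following.

- No point belongs to more than $N_c$ of them.
- There is $\delta>0$ such that, for each $x\in\mathbb C$, the set $D(x,\delta)\cap\Omega$ is contained in some $\Omega_k$.

A generic constant $C$ may depend on $\Omega$ and the subdomains, but never on $m$ or $h$.

### 2.2. Finite element discretizations

For each $m$, let $S_h\subset H_0^m(\Omega)$, $h\to0$, be finite element spaces, with local spaces $V_k=S_h\cap H_0^m(\Omega_k)$.

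**Assumption 2.2.** For each fixed $m$, the following hold.

- As $h\to0$, every function in $H_0^m(\Omega)$ is a limit of functions in $S_h$, and every function in $H_0^m(\Omega_k)$ is a limit of functions in $V_k$.
- If $\theta\in C^\infty(\mathbb C)$ vanishes near $\overline{\Omega\setminus\Omega_k}$, then $\min_{v\in V_k}|\theta u-v|_m\le C_{m,\theta}\,h\,|u|_m$ for all $u\in S_h$.

**Example 2.3.** Consider the $C^{m-1}$-$\mathbb Q_{2m-1}$ Hermite elements [10] on square meshes that resolve the subdomains. The nodal interpolant $I_h$ maps $C_c^\infty(\Omega_k)$ and $\theta S_h$ into $V_k$, and the first condition follows from interpolation estimates.

The second condition is the usual superapproximation property [11]. On an element $\tau$, let $p\in\mathbb P_{m-1}$ be an averaged Taylor polynomial of $u$, and let $\theta_\tau$ be a value of $\theta$. Then

$$(I-I_h)(\theta u)=(I-I_h)(\theta p)+(I-I_h)\big((\theta-\theta_\tau)(u-p)\big).$$

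Interpolation and inverse estimates bound both terms in $H^m(\tau)$ by $C_{m,\theta}h\|u\|_{H^m(\tau)}$.

## 3. Overlapping Schwarz preconditioners

A coarse space is any finite-dimensional space $V_0$ with a prolongation $R_0^T\colon V_0\to S_h$. Let $\Pi_h$, $P_{0,h}$, and $P_{k,h}$ be the $a$-orthogonal projections of $H_0^m(\Omega)$ onto $S_h$, $R_0^TV_0$, and $V_k$. The stiffness matrix $A$ and the two-level additive Schwarz preconditioner $M^{-1}$ satisfy

$$M^{-1}A=\sum_{k=0}^NP_{k,h}\quad\text{on }S_h.$$

Since $|P_{k,h}u|_m^2\le\int_{\Omega_k}|\nabla^mu|^2\,dx$ for $k\ge1$, we have, for small $h$,

$$1\le\lambda_{\max}(M^{-1}A)\le N_c+1. \tag{3.1}$$

We study the smallest eigenvalue through the continuous one-level operator

$$T=\sum_{k=1}^NP_k\quad\text{on }H_0^m(\Omega),$$

where $P_k$ is the $a$-orthogonal projection onto $H_0^m(\Omega_k)$. Let $\mathcal N_m(\lambda)$ be the dimension of the spectral subspace of $T$ for $[0,\lambda]$.

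For an open set $G$, let $\Sigma(G)$ be the open set of pairs $(z,w)$, $z\ne w$, that lie in a common open disc contained in $G$. The set in (1.2) is

$$\mathcal B=\Sigma(\Omega)\setminus\bigcup_{k=1}^N\Sigma(\Omega_k).$$

Near $\partial\Omega$ it may contain arbitrarily close pairs, but $\gamma$ is always finite by Lemma A.1.

## 4. Local spaces in phase space

From here through Section 5.2, functions are complex-valued, which does not change $\mathcal N_m$. Let $G$ be $\Omega$ or one of the $\Omega_k$.

### 4.1. Polyanalytic functions and inscribed discs

Put $\partial=\partial_1-i\partial_2$ and $\bar\partial=\partial_1+i\partial_2$. For $u\in H_0^m(\Omega)$ and $0\le j\le m$, Plancherel's theorem and Hölder's inequality give

$$|u|_j=\|\partial^ju\|=\|\bar\partial^ju\|,\qquad |u|_j\le\|u\|^{1-j/m}|u|_m^{j/m}. \tag{4.1}$$

Thus $\partial^m$ maps $H_0^m(G)$ isometrically onto a closed subspace $L(G)\subset L^2(\mathbb C)$. Let $P_G$ be the orthogonal projection of $L^2(\mathbb C)$ onto $L(G)$. We write $P=P_\Omega$, identify $P_k$ with $P_{\Omega_k}$, and regard $T$ as an operator on $L(\Omega)$.

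A function $f\in L^2(\mathbb C)$ is orthogonal to $L(G)$ exactly when $\bar\partial^mf=0$ in $G$. By the representation of polyanalytic functions [1],

$$f\perp L(G)\iff f=\sum_{j=0}^{m-1}\bar x^jf_j(x)\ \text{ in }G,\text{ with each }f_j\text{ holomorphic in }G. \tag{4.2}$$

The function

$$g_w(x)=\frac{\overline{x-w}}{x-w}=e^{-2i\arg(x-w)}$$

has modulus one and degree one in $\bar x$. The gradient of its phase at $z$ is

$$\xi_z(w)=\frac{2i(w-z)}{|w-z|^2}.$$

Products of fewer than $m$ such functions with $w\notin G$ have the form (4.2). This motivates the definitions

$$K_G(z)=\operatorname{conv}\xi_z(\mathbb C\setminus G)\ \text{ for }z\in G,\qquad K_G(z)=\mathbb C\ \text{ for }z\notin G,$$

$$\mathcal Z(G)=\{(z,\xi)\in\mathbb C^2:\xi\notin K_G(z)\}.$$

For $z\in G$, the set $K_G(z)$ is compact. It contains $\overline{D(0,2)}$ because $\operatorname{diam}G\le1$.

**Lemma 4.1.** *For $w\ne z$, we have $(z,w)\in\Sigma(G)$ if and only if $\xi_z(w)\notin K_G(z)$. Consequently, $\mathcal Z_0=\mathcal Z(\Omega)\setminus\bigcup_k\mathcal Z(\Omega_k)$ has Lebesgue measure $4\pi^2\gamma$.*

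*Proof.* We may assume $z\in G$. The map $\xi_z$ is an inversion composed with a similarity, and it sends $z$ to $\infty$ and $\infty$ to $0$. It maps the complements of the open discs $D\ni z$ precisely onto the closed discs $D'$ that have $0$ in their interior. Moreover, $D\subset G$ if and only if $D'\supset K_G(z)$. A compact convex set is the intersection of the closed discs containing it, which proves the equivalence. The measure follows from $d\xi=4|z-w|^{-4}dw$. ∎

### 4.2. Wave packets

Let $\eta_0$ be a sufficiently small absolute constant, and suppose that

$$0<\eta\le\eta_0,\qquad n:=\lfloor\eta^9m\rfloor\ge1.$$

Then $\eta^9m\le2n$. Constants $C$ do not depend on $\eta$.

Convolve the indicator of $D(0,\eta^6/2)$ with $n$ copies of a standard mollifier of radius $\eta^6/(4n)$, and normalize. Placing each derivative on a different mollifier, we obtain a real $\chi\in C_c^\infty(D(0,\eta^6))$ with

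$$\|\chi\|=1,\qquad|\partial_1^{j}\partial_2^{l}\chi|\le C\eta^{-6}(C\eta^3m)^{j+l}\quad\text{for }j+l\le n. \tag{4.3}$$

For $p=(z,\xi)\in\mathbb C^2$, define

$$\psi_p(x)=\chi(x-z)e^{im\xi\cdot(x-z)},\qquad \mathcal Ff(p)=(f,\psi_p),\qquad d\nu=\Big(\frac m{2\pi}\Big)^2dz\,d\xi.$$

By Plancherel's theorem, $\mathcal F\colon L^2(\mathbb C)\to L^2(\nu)$ is an isometry. By Lemma 4.1, $\nu(\mathcal Z_0)=\gamma m^2$. For a function $0\le\sigma\le1$ on $\mathbb C^2$, set $\operatorname{Op}(\sigma)=\mathcal F^*\sigma\mathcal F$, so that $0\le\operatorname{Op}(\sigma)\le I$. The following facts are standard; compare [5, 7].

**Lemma 4.2.**

(i) *For a bounded operator $X$ and a measurable set $Z$, the Hilbert–Schmidt norm satisfies $\|X\operatorname{Op}(1_Z)\|_{\rm HS}^2\le\int_Z\|X\psi_p\|^2d\nu$.*

(ii) *For a Lipschitz function $0\le\theta\le1$ on $\mathbb C$, we have $\|\theta\operatorname{Op}(\sigma)-\operatorname{Op}(\theta(z)\sigma)\|\le\eta^6\|\nabla\theta\|_\infty$.*

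(iii) *Fix $\tau\in(0,1)$ and a set $Z$ of finite measure. The number of eigenvalues of $\operatorname{Op}(1_Z)$ above $\tau$ is $\nu(Z)+o(1)m^2$, where $o(1)\to0$ as $\eta\to0$, uniformly in $m\ge\eta^{-9}$.*

*Proof.* The integral in (i) equals $\|1_Z\mathcal FX^*\|_{\rm HS}^2$, and $\|\mathcal F\|=1$. Part (ii) follows by taking adjoints from

$$\|\mathcal F(\theta f)-\theta\mathcal Ff\|_{L^2(\nu)}^2=\iint|\theta(x)-\theta(z)|^2|f(x)|^2\chi(x-z)^2\,dx\,dz.$$

For (iii), consider the probability measure $d\rho(q)=|(\psi_0,\psi_q)|^2d\nu(q)$. The support of $\chi$, the bound $\|\nabla\chi\|\le C\eta^3m$, and Plancherel's theorem give $\int|q|^2d\rho\le C\eta^6$. The operator $B=\operatorname{Op}(1_Z)$ has trace $\nu(Z)$, and

$$\operatorname{tr}(B-B^2)=\Big(\frac m{2\pi}\Big)^2\int|Z\setminus(Z-q)|\,d\rho(q)=o(1)m^2$$

by continuity of translations in $L^1$. Now sum the inequality $|1_{t>\tau}-t|\le t(1-t)/\min(\tau,1-\tau)$ over the eigenvalues $t$ of $B$. ∎

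**Lemma 4.3.** *Let $x(t)$ parametrize by arc length a line, or a circle of radius at least $\eta^6$. Let $\phi$ be holomorphic for $|t|\le\eta^6$, with $\phi(0)$ real and $|\phi'|\le\eta^3m$. Then*

$$\Big|\frac{d^n}{dt^n}\big[\chi(x(t)-z)e^{i\phi(t)}\big]_{t=0}\Big|\le C\eta^{-6}(C\eta^3m)^n.$$

*Proof.* The derivative is unchanged if $\chi$ is replaced by its Taylor polynomial of degree $n$ at $x(0)-z$. Both coordinates of $x(t)$ are entire in $t$, and they change by at most $2\eta^6$ for $|t|\le\eta^6$. On this disc, (4.3) bounds the Taylor polynomial by $C\eta^{-6}e^{C\eta^9m}$, while $|e^{i\phi}|\le e^{\eta^9m}$. Cauchy's estimate contributes the factor $n!\,\eta^{-6n}\le(\eta^3m)^n$. Since $\eta^9m\le2n$, the claim follows. ∎

### 4.3. The projection onto a local space

Call $p=(z,\xi)$ *$\eta$-regular for $G$* if $\operatorname{dist}(z,\partial G)\ge\eta$, $|\xi|\le1/\eta$, and, when $z\in G$, also $\operatorname{dist}(\xi,\partial K_G(z))\ge\eta$.

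**Proposition 4.4.** *If $p$ is $\eta$-regular for $G$, then*

$$\big\|P_G\psi_p-1_{\mathcal Z(G)}(p)\,\psi_p\big\|\le e^{-\eta^9m}.$$

*The left-hand side vanishes if $z\notin G$.*

*Proof.* If $z\notin G$, then $\psi_p$ vanishes on $G$, so $P_G\psi_p=0$. Let $z\in G$, and write $K=K_G(z)$ and $\psi=\psi_p$. It suffices to prove the bound $C(C\eta)^n$, which is at most $e^{-2n}$ when $\eta_0$ is small.

*Case 1: $\xi\in K$.* We approximate $\psi$ by a function of the form (4.2). Regularity gives $(1+\eta^2)\xi\in K$. By Carathéodory's theorem,

$$\xi=\sum_{j=1}^3\alpha_j\xi_z(w_j),\qquad w_j\notin G,\quad\alpha_j\ge0,\quad\sum_j\alpha_j=\frac1{1+\eta^2}\le1-\frac{\eta^2}2.$$

Put $m_j=\lfloor\alpha_jm\rfloor$, $g=\prod_jg_{w_j}^{m_j}$, and $F=\bar g\psi$.

Take a line $x_0+t\omega$ with $x_0\in\operatorname{supp}\psi$ and $|\omega|=1$. The phase $\phi$ of $F$ along this line satisfies

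$$\phi'(t)=m\,\xi\cdot\omega-\sum_jm_j\,i\Big(\frac{\omega}{x_0-w_j+t\omega}-\frac{\bar\omega}{\overline{x_0-w_j}+t\bar\omega}\Big).$$

At $x_0=z$, $t=0$, this equals $\sum_j(m\alpha_j-m_j)\,\xi_z(w_j)\cdot\omega$. Since $|z-w_j|\ge\eta$, for complex $|t|\le\eta^6$ we obtain

$$|\phi'(t)|\le6/\eta+C\eta^4m\le\eta^3m.$$

Lemma 4.3 therefore gives $\|\partial_1^nF\|+\|\partial_2^nF\|\le C(C\eta^3m)^n$.

For $n\le s+1$, the $L^2(-1,1)$-projection $\pi_s$ onto polynomials of degree at most $s$ satisfies [14, Chapter 3]

$$\|v-\pi_sv\|_{L^2(-1,1)}^2\le\frac{(s+1-n)!}{(s+1+n)!}\,\|v^{(n)}\|_{L^2(-1,1)}^2.$$

Take $s=\lfloor\eta^2m/5\rfloor\ge2n$, and apply $\pi_s$ in each variable on $(-1,1)^2\supset G$. This yields a polynomial $q$, of degree at most $s$ in each real variable, with

$$\|F-q\|_{L^2(G)}\le(2/s)^n\big(\|\partial_1^nF\|+\|\partial_2^nF\|\big)\le C(C\eta)^n.$$

On $G$, the function $gq$ is a polynomial in $\bar x$ with holomorphic coefficients. Its degree is at most $2s+\sum_jm_j<m$. Hence $1_Ggq\perp L(G)$, and

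$$\|P_G\psi\|\le\|\psi-1_Ggq\|=\|F-q\|_{L^2(G)}\le C(C\eta)^n.$$

*Case 2: $\xi\notin K$.* We find a disc in $G$ around whose center $\psi$ winds faster, in the negative direction, than (4.2) allows. By separation, there is a unit vector $\omega$ with

$$\xi\cdot\omega\ge b+\eta,\qquad b:=\max_{\zeta\in K}\zeta\cdot\omega\ge2.$$

Set $r=(b+\eta/2)^{-1}\in[\eta,1/2]$ and $z_0=z-ir\omega$. For every $w\notin G$,

$$|w-z_0|^2=r^2+|w-z|^2\big(1-r\,\xi_z(w)\cdot\omega\big)\ge r^2+\frac{r\eta^3}2\ge\Big(r+\frac{\eta^3}5\Big)^2.$$

Thus $D_0=D(z_0,r+\eta^3/5)$ lies in $G$, and it contains $\operatorname{supp}\psi$.

Let $\vartheta$ be the polar angle about $z_0$. Since $i(z-z_0)=-r\omega$, we have

$$l_0:=\lfloor m\,\xi\cdot i(z-z_0)\rfloor\le-mr(b+\eta)\le-m-\eta^2m/2.$$

Put $F=e^{-il_0\vartheta}\psi$. Let $x(t)$ parametrize, counterclockwise by arc length, a circle about $z_0$ with $x(0)\in\operatorname{supp}\psi$. Its radius $r'$ lies in $[\eta/2,1]$. The phase of $F$ along it satisfies

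$$r'\phi'(t)=m\,\xi\cdot i(x(t)-z_0)-l_0.$$

The right-hand side is affine in the coordinates of $x(t)$, and it lies in $[0,1)$ when $x(t)$ is replaced by $z$. Its holomorphic extension to $|t|\le\eta^6$ is therefore bounded by $1+C\eta^5m$. Hence $|\phi'|\le\eta^3m$, and Lemma 4.3 gives $\|\partial_\vartheta^nF\|\le C(C\eta^3m)^n$.

Write $\psi=\psi'+\psi''$, where $\psi'$ collects the angular modes $e^{il\vartheta}$ with $l\le-m$. All other modes have $l-l_0\ge\eta^2m/2$, so

$$\|\psi''\|\le\Big(\frac2{\eta^2m}\Big)^n\|\partial_\vartheta^nF\|\le C(C\eta)^n.$$

The function $\psi'$ is supported in $D_0$. By (4.2), every $f\perp L(G)$ has only modes $l>-m$ in $D_0$, so $(f,\psi')=0$. Thus $\psi'\in L(G)$, and $\|(I-P_G)\psi\|\le\|\psi''\|$. ∎

## 5. Convergence analysis

Assumption 2.1 is in force throughout this section.

### 5.1. Exponentially small eigenvalues

**Theorem 5.1.** *For every $\varepsilon>0$, there is $c>0$ such that $\mathcal N_m(e^{-cm})>(\gamma-\varepsilon)m^2$ for all large $m$.*

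*Proof.* Almost every point of $\mathbb C^2$ is $\eta_1$-regular for $\Omega$ and all $\Omega_k$ once $\eta_1$ is small enough. Choose $\eta_1$ so that the set $Z$ of such points in $\mathcal Z_0$ has $\nu(Z)\ge(\gamma-\varepsilon/2)m^2$.

Let $E$ be the span of the eigenvectors of $B=\operatorname{Op}(1_Z)$ with eigenvalues above $1/2$. By Lemma 4.2(iii), we can fix $\eta\le\eta_1$, independent of $m$, such that $\dim E>(\gamma-\varepsilon)m^2$ for all large $m$. Proposition 4.4 and Lemma 4.2(i) give

$$\|(I-P)B\|+\sum_{k=1}^N\|P_kB\|\le Cme^{-\eta^9m}.$$

Each $f\in E$ equals $Bf'$ for some $f'$ with $\|f'\|\le2\|f\|$. For large $m$, it follows that $\|Pf\|\ge\|f\|/2$ and

$$(TPf,Pf)=\sum_{k=1}^N\|P_kf\|^2\le Cm^2e^{-2\eta^9m}\|Pf\|^2.$$

The min–max principle, applied to $PE\subset L(\Omega)$, proves the claim with $c=\eta^9$. ∎

### 5.2. The remaining spectrum

For the matching upper bound, we must also control frequencies beyond the range of Proposition 4.4, up to the boundary. We do this with a partition of unity.

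**Lemma 5.2.** *For $m\ge2$, there are smooth $\theta_k\ge0$ with $\sum_{k=1}^N\theta_k=1$ on $\mathbb C$, such that $\theta_k$ vanishes near $\overline{\Omega\setminus\Omega_k}$ and*

$$|\nabla\theta_k|\le C,\qquad|\partial^j\theta_k|\le j!\,(C\log m)^j\quad\text{for }1\le j\le m.$$

*Proof.* Partition $\mathbb C$ into Borel sets $E_k$ such that $D(x,\delta)\cap\Omega\subset\Omega_k$ for $x\in E_k$. Convolve $1_{E_k}$ with mollifiers of radii $r_0=\delta/4$ and $r_j=\delta/(4j(1+\log m))$, $1\le j\le m$. These radii sum to at most $\delta/2$. For the first bound, differentiate the mollifier of radius $r_0$. For the second, differentiate once each of those of radii $r_1,\dots,r_j$. ∎

Let $u_j$ be the $a$-orthonormal Dirichlet eigenfunctions, so that $a(u_j,v)=\mu_j^{2m}(u_j,v)$ for all $v\in H_0^m(\Omega)$. Set $\mu_*=m\log^2m$, and let $Q$ be the orthogonal projection onto $\operatorname{span}\{\partial^mu_j:\mu_j\le\mu_*\}$.

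**Lemma 5.3.** *For all large $m$ and all $\Lambda\ge1$,*

$$\|(I-P_k)\theta_k(P-Q)\|\le\frac C{\log m},\qquad\big\|\operatorname{Op}(1_{|\xi|>\Lambda})Q\big\|_{\rm HS}^2\le\frac{Cm^2\log^6m}\Lambda.$$

*Proof.* If $\partial^mu$ lies in the range of $P-Q$, then $\|u\|\le\mu_*^{-m}|u|_m$. By (4.1), $|u|_{m-j}\le\mu_*^{-j}|u|_m$. The Leibniz rule gives

$$\|\partial^m(\theta_ku)-\theta_k\partial^mu\|\le\sum_{j=1}^m\Big(\frac{Cm\log m}{\mu_*}\Big)^j|u|_m\le\frac C{\log m}|u|_m.$$

Since $\partial^m(\theta_ku)\in L(\Omega_k)$, the first estimate follows. We prove the second in three steps.

*Step 1: moving functions inward.* For $u\in C_c^\infty(\Omega)$, we have

$$\partial^j(xu)=x\partial^ju+2j\partial^{j-1}u,\qquad\bar\partial^j(xu)=x\bar\partial^ju.$$

The left-hand sides have equal norms, and $|x|\le1$ on $\Omega$. Therefore

$$|u|_{j-1}\le|u|_j/j. \tag{5.1}$$

Fix a real polynomial vector field $Y$ whose inward normal component is at least $2$ on every closed edge of $\Omega$. To construct it, choose at each vertex a vector with inward component at least $3$ for both adjacent edges, interpolate along the edges, and approximate uniformly by polynomials. Let $\Phi_t$ be its flow.

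Near any boundary point, $\Omega$ is a half-plane, or the union or intersection of two half-planes. The signed distance to each bounding line grows along the flow at a rate above $1$. Hence there is $t_0>0$ such that $\Phi_t(\Omega)+y\subset\Omega$ whenever $|y|\le t\le t_0$.

The function $u^t=u\circ\Phi_t^{-1}$ solves $\partial_tu^t=-Y\cdot\nabla u^t$. For $m\ge2\deg Y$, the Leibniz rule and (5.1) give

$$\|\partial^m(Y\cdot\nabla u^t)-Y\cdot\nabla\partial^mu^t\|\le C\sum_{j=1}^{\deg Y}m^j|u^t|_{m-j+1}\le Cm|u^t|_m.$$

Integrating the transport term by parts, we obtain $\frac d{dt}|u^t|_m^2\le Cm|u^t|_m^2$. Let $\tau_y$ denote translation by $y$. For $|y|\le t\le t_0$, we conclude that

$$\tau_yu^t\in H_0^m(\Omega),\qquad|\tau_yu^t|_m^2\le e^{Cmt}|u|_m^2,\qquad\|\tau_yu^t-u\|\le Ct|u|_1. \tag{5.2}$$

By density, (5.2) holds for all $u\in H_0^m(\Omega)$.

*Step 2: translating eigenfunctions.* Let $u=u_j$ with $\mu=\mu_j\le\mu_*$. Then $\mu^{2m}\|u\|^2=1$, and $|u|_1\le\mu\|u\|$ by (4.1). Take $t=|y|\le1/\mu_*$, and let $v$ be $u^t$ or $\tau_yu^t$. The eigenvalue equation and (5.2) yield

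$$|v-u|_m^2=|v|_m^2-1-2\mu^{2m}\operatorname{Re}(v-u,u)\le Cmt+C\mu t\le C\mu_*|y|.$$

Since $\tau_yu-u=\tau_y(u-u^t)+(\tau_yu^t-u)$, the function $f=\partial^mu$ satisfies

$$\|\tau_yf-f\|^2\le C\mu_*|y|.$$

For $|y|>1/\mu_*$, this bound is trivial.

*Step 3: summation.* We also have $\|\tau_y\chi-\chi\|^2\le2|y|\,\|\nabla\chi\|\le Cm|y|$. Applying Plancherel's theorem to $f\chi(\cdot-z)$ and integrating in $z$, we get

$$\int|e^{im\xi\cdot y}-1|^2|\mathcal Ff|^2d\nu\le2\|\tau_yf-f\|^2+2\|\tau_y\chi-\chi\|^2\le C\mu_*|y|.$$

Average over $|y|\le1/(m\Lambda)$. For $|\xi|>\Lambda$, the average of $|e^{im\xi\cdot y}-1|^2$ is bounded below by an absolute positive constant. Thus

$$\|\operatorname{Op}(1_{|\xi|>\Lambda})f\|^2\le\int_{|\xi|>\Lambda}|\mathcal Ff|^2d\nu\le\frac{C\mu_*}{m\Lambda}.$$

By (4.1), the inequality $|u|_1\le\mu_*\|u\|$ holds on the whole span of the $u_j$ with $\mu_j\le\mu_*$. Comparison with the Dirichlet Laplacian on $(-1,1)^2$ shows that there are at most $C\mu_*^2$ of them. Summing over them proves the second estimate. ∎

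**Theorem 5.4.** *For every $\lambda\in(0,1)$, we have $\mathcal N_m(\lambda)=\gamma m^2+o(m^2)$ as $m\to\infty$.*

*Proof.* The lower bound follows from Theorem 5.1. For the upper bound, take $\Lambda=\log^7m$ and $\eta=\Lambda^{-3}$.

Write $X\simeq X'$ if $X-X'$ is the sum of an operator of norm $o(1)$ and an operator of Hilbert–Schmidt norm $o(m)$. This relation is preserved by adjoints, finite sums, and multiplication by uniformly bounded operators.

Among the points with $|\xi|\le\Lambda$, those that are not $\eta$-regular for $G$ have Lebesgue measure at most $C\eta\Lambda^2=o(1)$. Indeed, the $\eta$-neighborhood of $\partial G$ has area at most $C\eta$, and the $\eta$-neighborhood of a convex curve meets $D(0,\Lambda)$ in area at most $C\eta\Lambda$. The regular points with $z\in G$ have measure at most $C\Lambda^2$, and $\Lambda^2e^{-2\eta^9m}\to0$. Hence Proposition 4.4 and Lemma 4.2(i), used with $I-P_G$ on $Z\cap\mathcal Z(G)$ and with $P_G$ on $Z\setminus\mathcal Z(G)$, give

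$$P_G\operatorname{Op}(1_Z)\simeq\operatorname{Op}(1_{Z\cap\mathcal Z(G)})\quad\text{uniformly for }Z\subset\{|\xi|\le\Lambda\}. \tag{5.3}$$

Partition $\mathcal Z(\Omega)\cap\{|\xi|\le\Lambda\}$ into sets $Z_0\subset\mathcal Z_0$ and $Z_k\subset\mathcal Z(\Omega_k)$, $1\le k\le N$. Put $W=\operatorname{Op}(1_{|\xi|>\Lambda})$. By (5.3),

$$P(I-W)\simeq\sum_{k=0}^N\operatorname{Op}(1_{Z_k}). \tag{5.4}$$

The right-hand side is self-adjoint, so $WP\simeq PW$. By Lemma 5.3, also $PW\simeq(P-Q)W$.

For $1\le k\le N$, define

$$B_k=\operatorname{Op}\big(1_{Z_k}+\theta_k(z)1_{|\xi|>\Lambda}\big),\qquad0\le B_k\le I.$$

From (5.3), Lemma 4.2(ii), and Lemma 5.3, we obtain

$$(I-P_k)B_kP\simeq(I-P_k)\theta_kWP\simeq(I-P_k)\theta_k(P-Q)W\simeq0.$$

Multiplying by $P$ on the left gives $P_kB_kP\simeq PB_kP$. Expanding $(P_k-B_kP)^*(P_k-B_kP)\ge0$ and using $B_k^2\le B_k$, we find

$$P_k\ge P_kB_kP+PB_kP_k-PB_kP\simeq PB_kP.$$

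By (5.4), $\sum_{k=1}^NPB_kP\simeq P-P\operatorname{Op}(1_{Z_0})P$. Therefore

$$\sum_{k=1}^NP_k\ge P-P\operatorname{Op}(1_{\mathcal Z_0})P+X,\qquad X=X^*\simeq0.$$

Let $\tau=(1-\lambda)/3$. We have $\|Xf\|\le\tau\|f\|$ on a subspace of codimension $o(m^2)$. By Lemma 4.2(iii), $(\operatorname{Op}(1_{\mathcal Z_0})f,f)\le\tau\|f\|^2$ on a subspace of codimension $\gamma m^2+o(m^2)$. On the intersection of these subspaces with $L(\Omega)$, we have $(Tf,f)\ge(1-2\tau)\|f\|^2$. Since $1-2\tau>\lambda$, the upper bound follows. ∎

### 5.3. Condition numbers

We can now prove the main result.

**Theorem 5.5.** *Suppose that the following hold.*

- *The decomposition of the Lipschitz polygon $\Omega$ satisfies Assumption 2.1.*
- *The conforming spaces $S_h$ satisfy Assumption 2.2.*

*Let $\varepsilon>0$. There are $c>0$ and $m_0$, depending only on $\varepsilon$ and the decomposition, such that for each $m\ge m_0$ there is $h_0>0$ with the following properties.*

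(a) *For $h\le h_0$, every coarse space with $\dim V_0\le(\gamma-\varepsilon)m^2$, with any prolongation, gives*

$$\kappa(M^{-1}A)\ge e^{cm}.$$

(b) *There is a space $V_0\subset H_0^m(\Omega)$, independent of the discretization, with $\dim V_0\le(\gamma+\varepsilon)m^2$, such that $R_0^T=\Pi_h$ gives, for all $h\le h_0$,*

$$\kappa(M^{-1}A)\le(1+\varepsilon)(N_c+1).$$

*Proof.* (a) By Theorem 5.1, for a suitable $c>0$ there is a subspace $E\subset H_0^m(\Omega)$, of finite dimension greater than $(\gamma-\varepsilon)m^2$, on which $a(Tu,u)\le e^{-2cm}|u|_m^2$. Choose $h_0$ so that $|\Pi_hu|_m\ge|u|_m/2$ on $E$ for $h\le h_0$.

Given $V_0$, take a nonzero $u\in E$ that is $a$-orthogonal to $R_0^TV_0$, and set $u_h=\Pi_hu$. Then $P_{0,h}u_h=0$, and $|P_{k,h}u_h|_m=|P_{k,h}u|_m\le|P_ku|_m$ for $k\ge1$. Hence

$$\sum_{k=0}^N|P_{k,h}u_h|_m^2\le4e^{-2cm}|u_h|_m^2. \tag{5.5}$$

Together with (3.1), this proves (a) for large $m$.

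(b) Fix $\lambda$ with $1/(1+\varepsilon)<\lambda<1$. Let $V_0$ be the spectral subspace of $T$ for $[0,\lambda]$, and let $P_0$ be the $a$-orthogonal projection onto it. Then $P_0+T\ge\lambda I$, and Theorem 5.4 gives the dimension bound. By (3.1), it suffices to show, for fixed $m$, that

$$\liminf_{h\to0}\lambda_{\min}(M^{-1}A)\ge\lambda.$$

Take any sequence $u_h\in S_h$ with $h\to0$ and $|u_h|_m=1$. Passing to a subsequence, assume that $u_h\rightharpoonup u$. Then $w_h=u_h-\Pi_hu$ tends weakly to zero, and $|w_h|_m^2\to1-|u|_m^2$. Assumption 2.2 and $\dim V_0<\infty$ give $P_{k,h}u\to P_ku$ for $0\le k\le N$. The cross terms $a(P_{k,h}u,w_h)$ thus tend to zero, and

$$\sum_{k=0}^N|P_{k,h}u_h|_m^2\ge\lambda|u|_m^2+\sum_{k=1}^N|P_{k,h}w_h|_m^2+o(1). \tag{5.6}$$

By compactness, $w_h\to0$ in $H^{m-1}(\Omega)$. Since $\sum_k\theta_k^2\le1$, the Leibniz rule gives $\sum_k|\theta_kw_h|_m^2\le|w_h|_m^2+o(1)$. By Assumption 2.2, there are $v_k\in V_k$ with $|v_k-\theta_kw_h|_m\to0$. Then

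$$\sum_{k=1}^N|P_{k,h}w_h|_m^2\ge\sum_{k=1}^N\big(2a(w_h,v_k)-|v_k|_m^2\big)\ge|w_h|_m^2+o(1).$$

The right-hand side of (5.6) is therefore at least $\lambda|u|_m^2+1-|u|_m^2+o(1)\ge\lambda+o(1)$. ∎

**Remark 5.6.** Multiplicative methods face the same obstruction. By telescoping and (5.5), any product of $\ell$ factors $I-P_{k,h}$ changes the error $u_h$ by at most $2\ell e^{-cm}|u_h|_m$. In the setting of (a), halving this error takes at least $e^{cm}/4$ subspace corrections, in whatever order they are made.

## 6. Applications

We apply Theorem 5.5 to the type of decomposition used in the experiments of [12]. Divide $\Omega=(0,1)^2$ into $N=H^{-2}$ squares. Extend each by a rational width $\delta$ on all sides, and intersect it with $\Omega$. We assume that

$$H\le2^{-5},\qquad H/\delta\ge8. \tag{6.1}$$

This includes the two finest decompositions with $H/\delta=8$ in [12, Section 7.1]. Assumption 2.1 holds with $N_c=4$.

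**Proposition 6.1.** *Under (6.1), there is an absolute constant $C_1$ such that*

$$0.075\,N\frac H\delta\le\gamma\le C_1N\frac H\delta.$$

*Proof.* In Lemma A.1, $r(z)$ is at least the distance from $z$ to the boundary of its coarse square. The integral there is thus at most $4NH\int_0^\infty\max(\delta,t)^{-2}dt=8NH/\delta$. Since $|\partial\Omega|=4\le4NH$, the upper bound follows.

For the lower bound, let $z\in\Omega'=(2H,1-2H)^2$ and $\omega\in\{\pm1,\pm i\}$. Let $d_\omega(z)$ be the largest distance from $z$ to the side with outer normal $\omega$ of a subdomain containing $z$. As a function of $z\cdot\omega$, it has period $H$ and runs through $[2\delta,H+2\delta)$ with slope $-1$. The mean of $d_\omega^{-2}$ over $\Omega'$ is therefore $1/(2\delta(H+2\delta))$.

No subdomain contains both $z$ and $w$ if $(w-z)\cdot\omega\ge d_\omega(z)$. Restrict $w-z$ further to the quarter-plane with axis $\omega$. The four resulting regions are disjoint, and the integral of $|z-w|^{-4}$ over each is

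$$\int_{-\pi/4}^{\pi/4}\frac{\cos^2\phi}{2d_\omega(z)^2}\,d\phi=\frac{\pi+2}{8\,d_\omega(z)^2}.$$

We must discard the pairs outside $\Sigma(\Omega)$. They satisfy $|z-w|\ge\operatorname{dist}(z,\partial\Omega)$, so they contribute at most $\pi\int_{\Omega'}\operatorname{dist}(z,\partial\Omega)^{-2}dz\le2\pi/H$. With $q=H/\delta$, we conclude that

$$\frac\gamma N\ge\frac{\pi+2}{4\pi^2}\,\frac{q^2}{q+2}\,(1-4H)^2-\frac{2H}\pi\ge0.079q-0.02\ge0.075q.\qquad∎$$

**Corollary 6.2.** *Fix a decomposition satisfying (6.1), and use the elements of Example 2.3. There is $c>0$ such that the following hold for all large $m$ and all $h$ small enough depending on $m$.*

(a) *Every coarse space of dimension at most $0.07\,Nm^2H/\delta$ gives $\kappa(M^{-1}A)\ge e^{cm}$. This includes the universal coarse space of [12], for every choice of partition of unity and prolongation.*

(b) *Some coarse space of dimension at most $(C_1+1)Nm^2H/\delta$ gives $\kappa(M^{-1}A)\le6$.*

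*Proof.* Apply Theorem 5.5 with $\varepsilon=1/5$, together with Proposition 6.1. The universal coarse space has dimension at most

$$\tfrac12(H^{-1}+1)^2m(m+1)\le0.532\,Nm(m+1).$$

For $m\ge19$, this is at most $0.56\,Nm^2\le0.07\,Nm^2H/\delta$. ∎

## 7. Conclusion

For a fixed planar decomposition and sufficiently fine conforming discretizations, the coarse dimension needed for a condition number bounded in $m$ is $\gamma m^2+o(m^2)$. Falling short by any fixed proportion makes the condition number exponentially large.

Several questions remain open. We have not estimated $m_0$ or $h_0$, nor the dependence of $c$ on the decomposition. The coarse space attaining the threshold comes from a global eigenproblem, and a locally supported one of the same size would be more useful in practice. Finally, Proposition 4.4 uses complex analysis, so three-dimensional problems need a different argument.

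## Appendix A. An upper bound for the threshold

**Lemma A.1.** *Suppose that Assumption 2.1 holds. Let $n_\Omega$ be the number of vertices of $\Omega$, and let $r(z)=\max_k\operatorname{dist}(z,\mathbb C\setminus\Omega_k)$. Then, with an absolute constant $C_0$,*

$$\gamma\le\frac1\pi\int_\Omega\frac{dz}{\max(\delta,r(z))^2}+C_0\Big(n_\Omega+\frac{|\partial\Omega|}\delta\Big).$$

*Proof.* Every $(z,w)\in\mathcal B$ has $s:=|z-w|\ge r(z)$. Hence the pairs with $s\ge\delta$ contribute at most the first term.

Suppose that $s<\delta$. Let $D_t$ be the closed disc with $z$ and $w$ on its boundary and center at signed distance $t$ from the chord $[z,w]$. Some $D_t$ lies in $\Omega$. To find one, start with a disc in $\Omega$ containing both points, shrink it concentrically until one point reaches its boundary, and then shrink it toward that point.

Every $D_t\subset\Omega$ has radius at least $\delta$. Otherwise a slightly larger open disc would lie in a subdomain, contradicting $(z,w)\in\mathcal B$. Orient the chord so that $D_t\subset\Omega$ for some $t>0$, and let $t_*>0$ be the infimum of these $t$.

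The interior of $D_{t_*}$ lies in $\Omega$, and its boundary touches $\partial\Omega$. Its longer arc from $z$ to $w$ lies in $D_t$ for all $t>t_*$, so the contact point is on the shorter arc. That arc stays within $s^2/(4\delta)$ of the chord, and its tangents make angles of at most $s/\delta$ with the chord.

Describe the pair by $s$, its midpoint $x$, and its direction $\phi$, so that $dz\,dw=s\,ds\,dx\,d\phi$. There are two cases, and all constants in them are absolute.

- If the contact point is a given vertex, then for each $\phi$ the midpoint lies in a set of area at most $Cs^3/\delta$.
- If it is interior to a given edge $e$, then $e$ is tangent to the arc. Thus $\phi$ lies in a set of measure at most $Cs/\delta$, and $x$ lies in a set of area at most $C(|e|+s)s^2/\delta$.

For fixed $s$, the admissible $(x,\phi)$ therefore have measure at most $Cs^3(n_\Omega/\delta+|\partial\Omega|/\delta^2)$. Multiplying by $s^{-3}$ and integrating over $0<s<\delta$ gives the second term. ∎
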